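# Sharp limits on the gain of quality feedback in distributed sensing-estimation of a scalar Gauss–Markov process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Michelusi and Mitra reported that a sensor network tracking a scalar Gauss–Markov process saves 30% to 70% of its cost when the fusion center feeds back its estimation quality. We determine how large the gain over the best non-adaptive policy can be in their model.

If the sensors' accuracy states are constant or i.i.d. over time, feedback reduces the mean squared error (MSE) by at most a factor of two, and two non-adaptive networks together match any adaptive one. With constant accuracy and no extra channels, feedback saves at most 50% of the cost in the coordinated scheme. The same holds in the decentralized scheme for one channel with fixed measurement SNR, and for noiseless measurements in a large network. These constants are sharp.

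We then limit how often the fusion center broadcasts. Consider a large decentralized network with constant accuracy, fixed measurement SNR and a bounded mean number of transmissions per slot. Sending $\rho$ broadcasts per refresh time of the filter reduces the MSE by a fraction $O(\rho\log(1/\rho))$ as $\rho\to0$, whatever their timing and content. This order is attained.

## I. Introduction

In a wireless sensor network, the sensor nodes (SNs) do not know how well the fusion center (FC) currently estimates the monitored process. Michelusi and Mitra [1], [2] proposed that the FC broadcast its error variance, so that the SNs spend energy when it is most useful. They computed optimal policies by dynamic programming and measured the savings by simulation. Their analysis gives no universal limit on these savings. It also charges the decentralized scheme for a broadcast in every slot, and leaves open how many broadcasts are needed.

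This paper addresses both questions. We first prove a lower bound on the MSE that depends on the whole distribution of the SNR collected at the FC. It shows that, for memoryless accuracy states, adaptation gains at most a factor of two in MSE. We then bound the cost savings by 50% in the coordinated scheme and in the two decentralized cases named above. Finally, for large networks with fixed measurement SNR and bounded traffic, we find the largest order of the gain from infrequent broadcasts. One family of policies shows that these limits are tight.

The closest earlier result concerns age of information. Kadota et al. [3, Cor. 11] proved that a stationary randomized schedule is within a factor of two of optimal. In their model, a delivery erases the past and transmissions do not collide. Our Theorem 1 carries their second-moment idea over to Kalman filtering with arbitrary, controlled SNRs.

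Upper bounds for filtering with i.i.d. observation patterns appear in [4]–[6], and we use the Jensen argument of [4]. Dance and Silander [7] find optimal scalar policies when there are two deterministic observation modes. Chen et al. [8] treat random access by SNs that observe independent processes. The price or absence of feedback has been studied for age of information in [9] and [10]. Here, by contrast, many noisy SNs observe one process, and the FC chooses when to broadcast, so its silence also carries information.

Sec. II motivates the results and Sec. III gives the model. Sec. IV states the bounds, Sec. V shows their tightness, and Sec. VI concludes. Proofs are in the Appendix.

## II. Motivation

Suppose that measurements are noiseless and the process is slow. The MSE is then nearly proportional to the number of slots since the last delivery. This number averages $(n-1)/2$ if a packet arrives every $n$ slots, and $n-1$ if packets arrive independently with probability $1/n$. Feedback makes deliveries more regular, and perfect regularity is worth a factor of two.

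This calculation leaves out three features of the model of [1].

- With noise, deliveries do not reset the filter, and the FC can also adapt the precision of each measurement.
- With collisions, doubling the cost does not double the deliveries. The cost–MSE curve becomes flat near full load, so a bound on the MSE ratio does not bound the cost ratio.
- A rare broadcast can be reserved for an unusually large error, so the gain need not be linear in the number of broadcasts.

Theorems 2, 3 and 4 address these features in turn.

## III. System Model and Optimization Problem

### A. Sensing, transmission and estimation

The process is $X_{k+1}=\sqrt\alpha X_k+Z_k$, where $0<\alpha<1$ and the $Z_k\sim\mathcal N(0,1-\alpha)$ are independent. There are $N_S$ SNs and $B\le N_S$ collision channels.

An active SN with measurement SNR $S_M$ pays $c_{\rm TX}+\phi S_M$. If it is alone on its channel, it delivers the SNR $\gamma^2s(S_M)$. Here $\gamma\le1$ is its accuracy state, $s(S)=S_AS/(S_A+S)$, and $S_A$ is the ambient SNR. As in [1], activation does not depend on the measured values.

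Let $\Lambda_k$ be the total SNR delivered in slot $k$. The prior and posterior variances of the Kalman filter satisfy $V_0=1$ and
$$\hat V_k=\hat\nu(V_k,\Lambda_k),\qquad V_{k+1}=\nu(\hat V_k),$$
where
$$\hat\nu(v,\Lambda)=\frac{v}{1+v\Lambda},\qquad \nu(x)=\alpha x+1-\alpha .$$
We include the *noiseless* model of [1, Sec. II], in which sensing is free and each packet has infinite SNR.

### B. FC instruction policy

In the *coordinated* scheme, an instruction assigns an action to each SN. In the *decentralized* scheme, it specifies an activation probability and a measurement SNR as functions of $\gamma$, common to all SNs. The SNs then activate independently and choose channels uniformly.

We call a scenario *memoryless* if, given the past, the distribution of the SNR and cost in a slot depends only on that slot's instruction. This holds in the *best-$\gamma$* scenario, where $\gamma\equiv1$. It also holds when accuracy states are i.i.d. over time, with a coordinated instruction understood as a rule mapping these states to actions.

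A *policy* chooses instructions from past outcomes, possibly at random. It is *non-adaptive* (NA) if its instructions are i.i.d. and drawn independently of those outcomes.

In the decentralized best-$\gamma$ scenario, the activation probability is $B\zeta/N_S$, where $\zeta$ is the *load*. The *large network* model is the limit $N_S\to\infty$ of [1, Cor. 1]. In it, the number of delivered packets is binomial with parameters $(B,\zeta e^{-\zeta})$, and the mean cost of a slot is $B\zeta(c_{\rm TX}+\phi S_M)$.

### C. Performance metrics

Let $\bar M^T$ and $\bar C^T$ be the expected averages of $\hat V_k$ and of the network cost over slots $0,\dots,T$. Let $\bar M$ and $\bar C$ be their upper limits as $T\to\infty$. The problem is to minimize the MSE under a cost constraint.

Each filter step $x\mapsto\hat\nu(\nu(x),\Lambda)$ is $\alpha$-Lipschitz, so an NA policy has a unique steady state. Its MSE always refers to that steady state.

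## IV. Analysis

We begin with a lower bound that holds in every scenario.

**Theorem 1.** *Fix any policy and horizon $T$. Let $M=\bar M^T$, and let $\Lambda$ be the SNR delivered in a slot drawn uniformly from $\{0,\dots,T\}$. Then*
$$M\ \ge\ \mathbb E\,\hat\nu\!\left(\frac{M+\nu(M)}2,\ \Lambda\right).\tag{1}$$

*Proof:* See App. A. ∎

For comparison, Jensen's inequality shows, as in [4], that the MSE $M_0$ of an NA policy with SNR $\Lambda$ satisfies
$$M_0\le\mathbb E\,\hat\nu(\nu(M_0),\Lambda).\tag{2}$$
The two bounds have the same form, except that the prediction step is halved in (1). The lower bound of [1, Thm. 1] uses only $\mathbb E\Lambda$. It is exact for constant SNR but equals zero in the noiseless model, where (1) remains informative.

**Theorem 2.** *In a memoryless scenario, fix any policy and horizon $T$, and let $M=\bar M^T$. Consider the NA policy that draws from the time-averaged distribution of its instructions.*

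*(i) This policy has cost $\bar C^T$ and MSE at most $2M/(1+M)$.*

*(ii) Two independent networks running it, on separate channels and with a common FC, have MSE at most $M$.*

*Proof:* See App. A. ∎

The theorem covers both schemes, all $B$ and $N_S$, and adaptive measurement SNRs.

*Remark 1.* The savings in [1] are measured against MAX-SNR, the NA policy that maximizes $\mathbb E\Lambda$. No universal MSE ratio holds against that baseline. With $\phi>0$ and budget $\epsilon$, coordinated MAX-SNR activates on average at most $\epsilon/(c_{\rm TX}+\sqrt{\phi S_Ac_{\rm TX}})$ SNs per slot in the best-$\gamma$ scenario [1, App. B]. Its MSE therefore tends to 1 as $S_A\to\infty$. For $\epsilon>c_{\rm TX}$, activating one SN in every slot gives MSE at most $1/S_A+\phi/(\epsilon-c_{\rm TX})$.

We next bound the cost savings when no channels are added. The rest of this section concerns the best-$\gamma$ scenario.

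### A. Analysis of the coordinated scheme

**Corollary 1.** *For every coordinated policy and horizon $T$ in the best-$\gamma$ scenario, some NA policy on the same network has MSE at most $\bar M^T$ and cost at most $2\bar C^T$.*

*Proof:* See App. B. ∎

### B. Analysis of the decentralized scheme

At low load, collisions change this bound only slightly.

**Corollary 2.** *In the large network model, with any $B$ and adaptive $S_M$, suppose that $x=2e\bar C^T/(Bc_{\rm TX})\le1$. Then some constant instruction has MSE at most $\bar M^T$ and cost at most $2e^{x}\bar C^T$.*

*Proof:* See App. B. ∎

Near full load, even the small slack in (2) can correspond to a large difference in cost. The next result avoids (2) and holds at every load.

**Theorem 3.** *Consider the decentralized best-$\gamma$ scenario in either of these cases:*

*(a) $B=1$ and $S_M$ is fixed, with any $N_S$ or in the large network model;*

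*(b) measurements are noiseless, with any $B$, in the large network model.*

*For every policy, some constant load has MSE at most $\bar M$ and cost at most $2\bar C$.*

*Proof:* See App. C. ∎

In particular, the 30% saving in the example of [1, Sec. II] cannot be raised above 50% by any policy, budget or value of $\alpha$.

### C. Cost of communication overhead

Consider the large network model with any $B$ and fixed $S_M$, possibly noiseless. After each slot, the FC either broadcasts an arbitrary message or stays silent, based on all it has observed. Let $\mathcal W_k$ be the $\sigma$-field generated by a shared random seed and by all messages and silences before slot $k$. The load $\zeta_k$ must be $\mathcal W_k$-measurable, so it may follow any time pattern between broadcasts.

Let $f$ be the upper limit of the expected average number of broadcasts per slot. We compare with a constant load $\zeta_0\in(0,1]$, whose MSE is $M_0$. We call $M_0/(1-\alpha)$ the *refresh time*: for small $M_0$, it is about the number of idle slots in which the variance grows from $0$ to $M_0$. The number of broadcasts per refresh time is
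$$\rho=\frac{fM_0}{1-\alpha}.$$

**Theorem 4.** *In the large network model with fixed $S_M$, suppose that a policy costs no more than the constant load $\zeta_0$. If $0<\rho\le1$, then*
$$\bar M\ \ge\ M_0\left[1-650\,e^{3B\zeta_0}\,\rho\ln\frac e\rho\right].\tag{3}$$
*If $\rho=0$, then $\bar M\ge M_0$.*

*Proof:* See App. D. ∎

The numerical constant is crude, and the content of (3) is its order in $\rho$. The bound is uniform in $\alpha$, in the SNRs and in $B$, provided that the mean number $B\zeta_0$ of transmissions per slot is bounded. Under that condition, any fixed percentage of MSE reduction requires a number of broadcasts per refresh time that is bounded away from zero. The case $\rho=0$ shows that varying the load by a clock alone gains nothing.

## V. Tightness and Numerical Results

Consider the noiseless large network model with $B=1$ and $1-\alpha=\eta^2$. Fix $L>0$. After each delivery, use load $\eta$ for up to $\lceil L/\eta\rceil$ slots, and then load $\sqrt\eta$ until the next delivery. The FC broadcasts only when the load must change.

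**Proposition 1.** *Let $M_0$ be the MSE of the constant load with the same cost as this policy. As $\eta\to0$,*
$$\rho\to2e^{-L},\qquad 1-\frac{\bar M}{M_0}\to g(L)=\frac{(L-1+e^{-L})e^{-L}}{(1-e^{-L})^2}.$$
*For fixed $\lambda>0$, every NA policy with cost at most $\lambda\bar C$ has MSE at least $(1-o(1))M_0/\lambda$, in either scheme and with any number of channels.*

*Proof:* See App. E. ∎

The limiting values are as follows.

| $L$ | $\to0$ | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Broadcasts $\rho$ | 2 | 1.21 | 0.74 | 0.27 | 0.037 |
| MSE reduction | 50% | 42% | 34% | 21% | 5.7% |

Since $g(L)\to1/2$ as $L\to0$, the factor 2 cannot be lowered in Theorems 2 and 3 or in Corollary 2. The coordinated scheme can generate the same deliveries at no greater cost, so Corollary 1 is also sharp. As $L\to\infty$, we have $g(L)\sim\frac12\rho\ln(1/\rho)$ with $\rho=2e^{-L}$, which matches the order of (3).

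*Remark 2.* Theorem 2 fails if accuracy states have memory. Take the decentralized scheme with two noiseless SNs and one channel. Let their states be independent and uniform on $Q\ge2$ positive values, each redrawn with probability $Q^{-2}$ per slot. An NA policy succeeds with probability at most $1/2$ in each slot, so its MSE is at least $(1-\alpha)/2$.

Now let the FC activate exactly the SNs in one chosen state. It keeps this choice after a success and redraws it uniformly after a failure. The two states coincide in a fraction $1/Q$ of the slots. Otherwise, each change of state causes at most $Q/2$ failures on average, and changes occur at rate at most $2Q^{-2}$. Hence $\bar M\le2/Q$, and the gain is unbounded.

The bound $(1-\alpha)/2$ also holds for every decentralized policy on this network in the best-$\gamma$ scenario. That scenario, used as a benchmark in [1], is therefore not always a lower bound for the decentralized scheme.

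## VI. Conclusions

With memoryless accuracy states, quality feedback is worth at most a factor of two in MSE. It saves at most half of the cost in the cases of Corollary 1 and Theorem 3. In the setting of Theorem 4 with bounded traffic, rare feedback gains at most order $\rho\log(1/\rho)$. Each of these limits is tight.

We have not proved the 50% bound on unchanged channels for the decentralized scheme with several noisy channels or adaptive $S_M$. There, Theorem 2 applies in full, and Corollary 2 gives the cost bound for large networks in the limit of low load.

## Appendix A

*Proof of Theorem 1:* Put $\Delta=\nu(M)-M$ and $m=M+\Delta/2>0$. Define the nondecreasing function
$$H(v)=\begin{cases}4mv-v^2,&v\le2m,\\ 4m^2,&v>2m.\end{cases}$$
We claim that, for all $v>0$ and $\Lambda\in[0,\infty]$,
$$H(v)-H(\hat\nu(v,\Lambda))\le4m\,[m-\hat\nu(m,\Lambda)].\tag{4}$$
The left side does not increase for $v\ge2m$, so assume $v\le2m$. Let $w=\hat\nu(v,\Lambda)$. Since $vw\le2mw$,
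$$m-\hat\nu(m,\Lambda)=\frac{m^2(v-w)}{vw+m(v-w)}\ge\frac{m(v-w)}{v+w}.$$
On the other hand,
$$H(v)-H(w)=(v-w)(4m-v-w)\le\frac{4m^2(v-w)}{v+w}.$$
This proves (4).

For $x\in[0,1]$ we have $\nu(x)\ge x$, and therefore
$$H(\nu(x))-H(x)\ge\int_x^{\nu(x)}(4m-2v)\,dv.$$
The right side is a convex quadratic in $x$ and equals $2m\Delta$ at $x=M$. By Jensen's inequality, the expected time average of $H(V_{k+1})-H(\hat V_k)$ is at least $2m\Delta$.

Since $H(V_0)\ge H(V_{T+1})$, the same is true of $H(V_k)-H(\hat V_k)$. Now (4) gives $m-\mathbb E\hat\nu(m,\Lambda)\ge\Delta/2$, which is (1). ∎

*Proof of Theorem 2:* By memorylessness, the NA policy has cost $\bar C^T$, and its SNRs are i.i.d. copies of $\Lambda$. Let $\Psi(v)=\mathbb E\hat\nu(v,\Lambda)$. This function is concave, nondecreasing and 1-Lipschitz, with $\Psi(0)=0$. Theorem 1 states that $\Psi(m)\le M$.

(i) Let $M_0$ be the MSE of the NA policy. We may assume $M_0>M$, so that $\nu(M_0)\ge m$. By (2) and concavity,
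$$M_0\le\nu(M_0)\,\Psi(m)/m\le\nu(M_0)\,M/m.$$
This rearranges to $M_0(1-M)\le2M(1-M_0)$, which is the claim.

(ii) For any SNR $\Lambda^0$, the function $x-\mathbb E\hat\nu(\nu(x),\Lambda^0)$ is strictly increasing. By (2), an NA policy with this SNR therefore has MSE at most $M$ whenever
$$\mathbb E\hat\nu(\nu(M),\Lambda^0)\le M.\tag{5}$$
Let $\Lambda^0$ be the sum of two independent copies of $\Lambda$. By concavity, the left side of (5) is at most $\Psi(\Psi(\nu(M)))$. Moreover, $\Psi(\nu(M))\le\Psi(m)+\Delta/2\le m$. So (5) holds. ∎

## Appendix B

We keep the notation of App. A. In the uniformly drawn slot, let $n$ be the mean number of delivered packets, and let $nS_0$ be the mean sum of their measurement SNRs. The case $n=0$ is trivial. Counting only delivered packets gives
$$n(c_{\rm TX}+\phi S_0)\le\bar C^T.\tag{6}$$

*Proof of Corollary 1:* If $n\le1/2$, activate one SN with probability $2n$, at measurement SNR $S_0$. The function $D(v,\Lambda)=v-\hat\nu(v,\Lambda)$ is nondecreasing in both arguments, and concave and subadditive in $\Lambda$. Since $s$ is concave, Theorem 1 gives
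$$\Delta\le2\,\mathbb ED(m,\Lambda)\le2nD(m,s(S_0))\le2nD(\nu(M),s(S_0)).$$
This is (5).

If $n>1/2$, activate $\lceil n\rceil\le\min\{2n,B\}$ SNs in every slot, at measurement SNR $S_0$. Then $\Lambda^0\ge ns(S_0)\ge\mathbb E\Lambda$. We have $\Lambda_k=1/\hat V_k-1/V_k$ and $V_0\ge V_{T+1}$, and $1/x-1/\nu(x)$ is convex on $(0,1]$. Hence $\mathbb E\Lambda\ge1/M-1/\nu(M)$, which again gives (5).

In both cases, (6) bounds the cost by $2\bar C^T$. ∎

*Proof of Corollary 2:* Put $\bar p=n/B$. By (6), $2e\bar p\le x\le1$. Hence $\zeta_0e^{-\zeta_0}=2\bar p$ has a solution $\zeta_0\le x$. The instruction $(\zeta_0,S_0)$ costs $2e^{\zeta_0}n(c_{\rm TX}+\phi S_0)\le2e^x\bar C^T$. Let $\Lambda^0$ be its SNR.

For $\ell>0$, the function $\kappa(S)=1-e^{-\ell s(S)}$ is concave. Two applications of Jensen's inequality give
$$\mathbb Ee^{-\ell\Lambda}=\mathbb E\big(1-\zeta e^{-\zeta}\kappa(S_M)\big)^B\ge\big(1-\bar p\kappa(S_0)\big)^B.$$
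Thus $(\mathbb Ee^{-\ell\Lambda})^2\ge(1-2\bar p\kappa(S_0))^B=\mathbb Ee^{-\ell\Lambda^0}$. Since $\hat\nu(v,\Lambda)=\int_0^\infty e^{-\ell/v-\ell\Lambda}d\ell$, condition (5) for two copies of $\Lambda$ implies (5) for $\Lambda^0$. ∎

## Appendix C

We first record the fractional-linear form of the filter, which is also used in [1, App. E]. Let $F_n$ be the composition of $n$ filter steps under a constant load, with $F_0(x)=x$. Then
$$F_n(x)=F_n(0)+\frac{b_nx}{1+t_nx},\qquad 0\le b_n\le\alpha^n,\quad 0\le t_n\le\frac{\alpha}{1-\alpha},\tag{7}$$
with random $b_n$ and $t_n$. Indeed, for $n\ge1$, $F_n$ is a nondecreasing ratio of affine functions of $\nu(x)$ with nonnegative coefficients, and it is $\alpha^n$-Lipschitz. The MSE of the constant load is $M_0=\lim_n\mathbb EF_n(x)$. This limit is uniform in the load, so $M_0$ is continuous in the load.

*Proof of Theorem 3:* In both cases, $\Lambda_k$ takes only the values $0$ and $s$, where we may assume $s\in(0,\infty]$. The probability $p(\zeta)$ of the value $s$ is
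$$\zeta(1-\zeta/N_S)^{N_S-1}\qquad\text{or}\qquad1-(1-\zeta e^{-\zeta})^B,$$
for a finite or large network respectively. It is maximal at $\zeta=1$. A load above 1 can be replaced by a smaller load with the same $p$, so assume $\zeta_k\le1$.

On $(0,1)$, the elasticity $\zeta p'(\zeta)/p(\zeta)$ equals
$$\frac{1-\zeta}{1-\zeta/N_S}\qquad\text{or}\qquad\frac{B(1-\zeta)}{\sum_{i=0}^{B-1}(1-\zeta e^{-\zeta})^{-i}}.$$
It is nonincreasing and lies in $(0,1]$.

By monotone coupling, the constant load 1 has MSE at most $\bar M$, while load 0 has MSE 1. Choose a constant load $\zeta_0$ with MSE exactly $\bar M$. We may assume $\zeta_0>0$, and we put $p_0=p(\zeta_0)$.

Take horizons along which $\bar M^T\to\bar M$ and the law of $(V_k,\zeta_k,\hat V_k)$ in a uniformly drawn slot converges. Call the limit $(V,\zeta,\hat V)$. Since cost is proportional to load, it suffices to prove $\zeta_0\le2\mathbb E\zeta$.

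Write $v^-=\hat\nu(v,s)$ and $p=p(\zeta)$. The variables $V$ and $\nu(\hat V)$ have the same law, and every continuous function $\psi$ satisfies
$$\mathbb E\big[p\,(\psi(V)-\psi(V^-))\big]=\mathbb E\big[\psi(\nu(\hat V))-\psi(\hat V)\big].\tag{8}$$

For the load $\zeta_0$, define
$$h(x)=\sum_{n\ge0}\mathbb E[F_n(x)-F_n(0)],\quad d(v)=h(v)-h(v^-),\quad r(x)=h(\nu(x))-h(x).$$
By (7), $h$ is smooth, increasing and concave. As $\nu(x)\ge x$ and $\nu'<1$, the function $r$ is nonincreasing. The function $d$ is positive for $v>0$. It is also nondecreasing, because it is a sum of expectations of the nondecreasing terms
$$\frac{b_n}{1/v+t_n}-\frac{b_n}{1/v+s+t_n}.$$

Telescoping gives $h(x)-\mathbb Eh(F_1(x))=x-\bar M$, that is, $r(x)=p_0d(\nu(x))-x+\bar M$. Hence (8) with $\psi=h$ yields
$$\mathbb E[p\,d(V)]=\mathbb Er(\hat V)=p_0\,\mathbb Ed(V).\tag{9}$$

Next take $\psi(v)=\int_0^vd(x)h'(x)\,dx$. For $x\in[v^-,v]$ we have $d(x)\ge h(x)-h(v^-)$, so $\psi(v)-\psi(v^-)\ge d(v)^2/2$. Also, $\psi(\nu(x))-\psi(x)\le d(\nu(x))r(x)$. By (8) and Chebyshev's inequality for oppositely monotone functions,
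$$\tfrac12\mathbb E[p\,d(V)^2]\le\mathbb E[d(\nu(\hat V))\,r(\hat V)]\le\mathbb Ed(V)\,\mathbb Er(\hat V).\tag{10}$$

Put $y=p/p_0$ and $\xi=d(V)/\mathbb Ed(V)$. Then $\mathbb E\xi=1$, and (9) and (10) give $\mathbb E[y\xi]=1$ and $\mathbb E[y\xi^2]\le2$. For every real $j\ge1$, Hölder's inequality gives
$$1=(\mathbb E[y\xi])^{j+1}\le\mathbb E[y^j]\,\mathbb E[y\xi^2]\,(\mathbb E\xi)^{j-1}\le2\,\mathbb E[y^j].$$

If $\zeta_0<1$, let $1/j$ be the elasticity at $\zeta_0$. Since $\ln p$ is concave in $\ln\zeta$, we have $y^j\le\zeta/\zeta_0$, and the claim follows. If $\zeta_0=1$, letting $j\to\infty$ gives $\mathbb P(\zeta=1)\ge1/2$, which also proves the claim. ∎

## Appendix D

*Proof of Theorem 4:* We linearize the filter by a Laplace transform, a device used for random Riccati equations by Frisch and Lloyd [11]. We then construct a potential that accounts for all changes of load, and bound its loss at each broadcast. All integrals are over $(0,\infty)$. The maps $F_n$ in (7) refer to the load $\zeta_0$.

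Let $\omega=B\zeta_0$, and let $s\in(0,\infty]$ be the SNR of a packet. For $\ell>0$ and $\kappa=1-e^{-\ell s}$, define
$$u(\ell,\zeta)=-\ln\mathbb E[e^{-\ell\Lambda}\mid\zeta]=-B\ln(1-\kappa\zeta e^{-\zeta}).$$
The function $u_0=u(\cdot,\zeta_0)$ is concave and nondecreasing. Since $1-\zeta e^{-\zeta}\ge e^{-\zeta}$, we have $0<u_0\le\omega$, and a slot with load $\zeta_0$ delivers nothing with probability at least $e^{-\omega}$.

The derivative $\partial_\zeta u=B\kappa(1-\zeta)/(e^\zeta-\kappa\zeta)$ decreases on $[0,1]$ and is negative afterwards. So $u(\ell,\cdot)$ lies below its tangent at $\zeta_0$, whose slope is in $[0,B]$. The cost constraint then gives, uniformly in $\ell$,
$$\frac1{T+1}\sum_{k=0}^T\mathbb E\,u(\ell,\zeta_k)\le u_0(\ell)+o(1).\tag{11}$$

**Step 1: a linear recursion.** With $\beta=1/(1-\alpha)$, define
$$K(\ell,y)=\sum_{i\ge1}\frac{e^{-\beta\ell}(\beta\ell)^i}{i!}\cdot\frac{(\alpha\beta)^iy^{i-1}e^{-\alpha\beta y}}{(i-1)!},$$
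and write $(K\psi)(\ell)=\int K(\ell,y)\psi(y)\,dy$. With the convention $e^{-y/0}=0$, termwise integration gives
$$\int K(\ell,y)e^{-y/x}dy=e^{-\ell/\nu(x)}-e^{-\ell/\nu(0)},\tag{12}$$
$$\int K(\ell,y)\,d\ell=\alpha,\qquad\int K(\ell,y)\frac{d\ell}{\ell}\le\frac1y.\tag{13}$$

Fix an integer $N$, and consider slots $k\ge N$. Let $\hat V_k^j$ be the variance obtained by restarting the filter from $0$ at the end of slot $k-j$, using the actual SNRs. Then
$$0=\hat V_k^0\le\dots\le\hat V_k^N\le\min\{\hat V_k,(1-\alpha)N\}.\tag{14}$$
For $1\le j\le N$, put $Y_k^j(\ell)=e^{-\ell/\hat V_k^j}-e^{-\ell/\hat V_k^{j-1}}\ge0$. Then $\sum_j\int Y_k^j=\hat V_k^N$, and by (12),
$$Y_{k+1}^1=e^{-\ell\Lambda_{k+1}}e^{-\beta\ell},\qquad Y_{k+1}^{j+1}=e^{-\ell\Lambda_{k+1}}KY_k^j.\tag{15}$$

Under the constant load, the means of these functions are $z_1=e^{-u_0-\beta\ell}$ and $z_{j+1}=e^{-u_0}Kz_j$. They are positive. Put $M_N=\sum_{j\le N}\int z_j=\mathbb EF_N(0)$.

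**Step 2: weights.** Let $\tau=2e^\omega M_0/(1-\alpha)$. Keeping only the event that the first slot delivers nothing, and using (7), we get
$$M_0=\sum_{n\ge0}\mathbb E[F_{n+1}(0)-F_n(0)]\ge e^{-\omega}\,\frac{1-\alpha}2\sum_{n\ge0}\mathbb Eb_n.$$
Thus $1\le\sum_n\mathbb Eb_n\le\tau$.

Since $b_n=F_n'(0)$, the chain rule, concavity and independence show that $\mathbb Eb_n$ is nonincreasing and submultiplicative. In particular, $\mathbb Eb_{\lceil e\tau\rceil}\le1/e$. Take $N=L\lceil e\tau\rceil\le4\tau L$ for a positive integer $L$. Applying (7) to a steady-state initial variance gives $M_0\le M_N+M_0\mathbb Eb_N$, so
$$M_N\ge M_0(1-e^{-L}).\tag{16}$$

Define $G_0=0$ and
$$G_{i+1}(y)=\int K(\ell,y)e^{-u_0(\ell)}(1+G_i(\ell))\,d\ell.$$
We claim that, almost everywhere,
$$G_i\le\tau,\qquad G_iu_0\le2.\tag{17}$$

For the first bound, induction with (12) gives
$$\int G_i(y)e^{-y/x}dy=\sum_{n=1}^i\mathbb E[F_n(x)-F_n(0)].$$
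By (7) and uniqueness of Laplace transforms, $G_i(y)=\sum_{n=1}^i\mathbb E[b_ne^{-t_ny}]\le\tau$.

For the second, fix $y_0>0$ and put $\Gamma(\ell)=(1+y_0/\ell)/u_0(y_0)$. Concavity and monotonicity of $u_0$ give $\Gamma u_0\ge1$. Hence
$$e^{-u_0}(1+\Gamma)\le e^{-u_0}(1+u_0)\Gamma\le\Gamma.$$
By (13) and induction, $G_i\le\Gamma$. Evaluating at $y_0$ completes the proof of (17).

**Step 3: one slot.** Let $c=e^{3+\omega}$ and
$$U(a)=\begin{cases}\ln a,&a\ge1/c,\\ ca-1-\ln c,&0\le a<1/c.\end{cases}$$
This function is concave and increasing, with $aU'(a)\le1$ and $-1-\ln c\le U(a)\le a-1$. For $w\ge0$, $r\le u_0$ and $0\le G\le2/u_0$, we have
$$e^rw-1+G\,U(e^rw)\ge(1+G)(U(w)+r).\tag{18}$$
If $r\le0$ or $w\ge1/c$, this follows from $U(w)+r\le U(e^rw)\le e^rw-1$. Otherwise, it follows from $U(e^rw)\ge U(w)$ and $-1-U(w)\ge2+\omega\ge(1+G)r$.

Using regular conditional distributions of the SNRs, define
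$$\hat a_k^j=\frac{\mathbb E[Y_k^j\mid\mathcal W_k]}{z_j},\qquad a_k^j=\frac{\mathbb E[Y_k^j\mid\mathcal W_{k+1}]}{z_j}.$$
These describe what the SNs know before and after the FC's decision to broadcast. Define the potential
$$\Phi_k=\sum_{j=1}^N\int z_jG_{N-j}\,U(a_k^j),$$
and define $\hat\Phi_k$ in the same way from $\hat a_k^j$. Both are bounded in absolute value by $\tau(2+\ln c)$.

Put $r_{k+1}=u_0-u(\cdot,\zeta_{k+1})\le u_0$. Since $\zeta_{k+1}$ is $\mathcal W_{k+1}$-measurable, (15) gives $\hat a_{k+1}^j=e^{r_{k+1}}w^j$, where
$$w^1=1,\qquad w^{j+1}=\frac{K(z_ja_k^j)}{Kz_j}.$$
For $j<N$, Jensen's inequality and the definition of $G_{N-j}$ give
$$\int z_{j+1}(1+G_{N-j-1})\,U(w^{j+1})\ge\int z_jG_{N-j}\,U(a_k^j).$$

Apply (18) with $w=w^j$ and $G=G_{N-j}$, multiply by $z_j$, integrate, and sum over $j$. Since $U(1)=0$ and $G_0=0$, we obtain
$$\mathbb E[\hat V_{k+1}^N\mid\mathcal W_{k+1}]\ge M_N+\Phi_k-\hat\Phi_{k+1}+\int Wr_{k+1}.\tag{19}$$
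Here $W=\sum_jz_j(1+G_{N-j})$ is deterministic, nonnegative and integrable.

**Step 4: one broadcast.** Let $A_k$ be the event that the FC broadcasts after slot $k$. On its complement, $a_k^j$ equals the $\mathcal W_k$-measurable function
$$\tilde a^j=\frac{\mathbb E[Y_k^j\mathbf 1_{A_k^c}\mid\mathcal W_k]}{z_j\,\mathbb P(A_k^c\mid\mathcal W_k)},$$
which we set to $0$ if the denominator vanishes.

The tangent to $U$ at $\tilde a^j$ is $\mathsf T(a)=\theta a-1-\ln\theta$, with $\theta=\min\{c,1/\tilde a^j\}$. Its coefficients are $\mathcal W_k$-measurable, so
$$U(\hat a_k^j)\le\mathsf T(\hat a_k^j)=\mathbb E[\mathsf T(a_k^j)\mid\mathcal W_k].$$
The difference $\mathsf T(a_k^j)-U(a_k^j)$ vanishes on $A_k^c$. On $A_k$, it is at most $ca_k^j+\tilde a^j+\ln c$.

By (14), each of $\sum_j\int z_ja_k^j$, $\sum_j\int z_j\tilde a^j$ and $\sum_j\int z_j$ is at most $(1-\alpha)N$. Using $G_i\le\tau$ and $1+\ln c\le c$, we conclude that
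$$\mathbb E[\hat\Phi_k-\Phi_k]\le2c\tau(1-\alpha)N\,\mathbb P(A_k).\tag{20}$$

**Step 5: averaging.** Take expectations in (19) and average over time. By (11), (14), (16) and (20), and because the potentials are bounded,
$$\bar M\ge M_0(1-e^{-L})-8c\tau^2(1-\alpha)Lf=M_0\big[1-e^{-L}-32e^{3+3\omega}L\rho\big].$$
If $\rho=0$, let $L\to\infty$. Otherwise take $L=\lfloor\ln(e/\rho)\rfloor\ge1$, so that $e^{-L}\le\rho$. Since $32e^3+1<650$, this gives (3). ∎

## Appendix E

*Proof of Proposition 1:* The times $J$ between deliveries are i.i.d. The phase with load $\sqrt\eta$ has geometric length with mean $O(\eta^{-1/2})$. So $\eta J$ converges, with all moments, to $\min\{E,L\}$, where $E$ is a unit exponential variable. The first two moments of this limit are
$$\mu_1=1-e^{-L},\qquad\mu_2=2\big(1-(1+L)e^{-L}\big).$$

The success probabilities in a cycle have expected sum 1. Hence the expected number of transmissions per cycle lies in $[1,e^{\sqrt\eta}]$. The renewal-reward theorem gives the average load $\zeta_0\sim\eta/\mu_1$ and the broadcast rate $f\sim2e^{-L}\eta/\mu_1$. Since $1-\alpha^i=i\eta^2+O(i^2\eta^4)$, it also gives
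$$\bar M=\frac{\mathbb E\sum_{i=0}^{J-1}(1-\alpha^i)}{\mathbb EJ}\sim\frac{\eta\mu_2}{2\mu_1}.$$

A noiseless NA policy with delivery probability $p$ per slot has MSE
$$\frac{(1-\alpha)(1-p)}{1-\alpha+\alpha p},$$
which decreases in $p$. Taking $p=\zeta_0e^{-\zeta_0}$ gives $M_0\sim\eta\mu_1$. Therefore $\rho\to2e^{-L}$ and $\bar M/M_0\to\mu_2/(2\mu_1^2)=1-g(L)$.

Finally, an NA policy with cost at most $\lambda\bar C$ has $p\le\lambda\zeta_0$. The same formula then gives the last claim. ∎

## References

[1] N. Michelusi and U. Mitra, "Cross-layer design of distributed sensing-estimation with quality feedback, Part I: Optimal schemes," arXiv:1410.0431, 2014.

[2] N. Michelusi and U. Mitra, "Cross-layer design of distributed sensing-estimation with quality feedback, Part II: Myopic schemes," arXiv:1410.0434, 2014.

[3] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," arXiv:1801.01803, 2018.

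[4] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Automatic Control*, vol. 49, no. 9, 2004.

[5] V. Gupta, T. H. Chung, B. Hassibi, and R. M. Murray, "On a stochastic sensor selection algorithm with applications in sensor scheduling and sensor coverage," *Automatica*, vol. 42, no. 2, 2006.

[6] C. I. Calle and S. D. Bopardikar, "Probabilistic performance bounds for randomized sensor selection in Kalman filtering," arXiv:2103.11182, 2021.

[7] C. R. Dance and T. Silander, "Optimal policies for observing time series and related restless bandit problems," arXiv:1703.10010, 2017.

[8] X. Chen, X. Liao, and S. Saeedi Bidokhti, "Real-time sampling and estimation on random access channels: Age of information and beyond," arXiv:2007.03652, 2020.

[9] A. Munari and L. Badia, "The role of feedback in AoI optimization under limited transmission opportunities," arXiv:2208.14128, 2022.

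[10] Y. Zhu, Y. Lin, Y.-H. Lo, K. W. Shum, and Y. Zhang, "Age of information in random access channels without feedback," arXiv:2612.03090, 2026.

[11] H. L. Frisch and S. P. Lloyd, "Electron levels in a one-dimensional random lattice," *Physical Review*, vol. 120, 1960.
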